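# Optimal Rates for Multiscale Parent-Child Smoothing of a Convex Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian smoother of Li and Ghosal (2014) treats each parent-child group of a noisy image separately and averages the result over shifts. We determine what this design can achieve when the posterior mean in each group is replaced by an arbitrary function of the children. Our images are binary, with a uniformly convex $C^2$ boundary of small slope. They are observed in white noise of level $\varepsilon$, and squared error is measured away from the frame. Rules of linear growth, including the Chinese restaurant process posterior mean and Haar thresholding, have risk at least of order $\{\varepsilon^2\log(1/\varepsilon)\}^{1/d}$ in dimension $d=2,3$, whatever shifts are used. In two dimensions, arbitrary rules improve the worst-case risk by at most a logarithmic factor. In three dimensions they change the exponent: the optimal risk has exact order $\varepsilon^{4/5}$. For $n^3$ voxel averages with fixed noise variance, the new rule has mean squared error $O(n^{-6/5})$, whereas rules of linear growth have error at least of order $(\log n)^{1/3}/n$.

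**Keywords:** Chinese restaurant process, cycle spinning, lower bound, 3-dimensional image

## 1 Introduction

A noisy image can be divided recursively into blocks, so that each parent block has four children in two dimensions (2D) and eight in three dimensions (3D). Building on White and Ghosal (2011), Li and Ghosal (2014) estimate the contrasts among the children by a posterior mean under a Chinese restaurant process (CRP) prior. They add these estimates over the levels and average over shifts of the grid, which is the cycle spinning of Coifman and Donoho (1995). This paper asks how much better an edge could be recovered with another prior, or with any other rule for a parent-child group.

In white noise of level $\varepsilon$, orthogonal wavelet thresholding recovers an edge with risk $\varepsilon^{2/d}$ up to logarithms, while the minimax rate for $C^2$ boundaries is $\varepsilon^{4/(d+1)}$; see Korostelev and Tsybakov (1993) and Donoho (1999). Arias-Castro and Donoho (2009) and Maleki et al. (2012) proved lower bounds at edges for median filtering and nonlocal means.

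Lower bounds for one basis do not pass to an average over shifts, because errors can cancel. For smooth functions, averaging partitions can improve the rate (Mourtada et al., 2020). The closest work to ours is by Raphan and Simoncelli (2008) and Hel-Or and Ben-Artzi (2020). They showed that cycle spinning does not increase the error for stationary images, and that there is a further gain from optimizing the rules for the averaged estimate. They did not derive convergence rates at edges. Cuvelle-Magar and Mallat (2025) observed numerically that averaging changes only the constant for 2D thresholding.

For binary images with a uniformly convex edge of small slope, we obtain the following optimal risks, where $\ell=\log(1/\varepsilon)$.

| Rules | 2D | 3D |
|---|---|---|
| Linear growth | $\varepsilon\ell^{1/2}$ | $\varepsilon^{2/3}\ell^{1/3}$ |
| Arbitrary | between $\varepsilon\ell^{-1/2}$ and $\varepsilon\ell^{1/2}$ | $\varepsilon^{4/5}$ |

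The dimension matters because a block of side $h$ locates the boundary to within $\varepsilon h^{1-d/2}+h^2$. Large blocks give no advantage in 2D, but in 3D the choice $h=\varepsilon^{2/5}$ gives precision $\varepsilon^{4/5}$. Locating an interface from block averages is a familiar idea in numerical analysis (Puckett, 2010; Cohen et al., 2025). The difficulty here is that a block can report only one constant per child. We show how overlapping coarse blocks can nevertheless add up to a sharp edge without amplifying the noise.

Section 2 gives the model and the main theorems. Section 3 constructs the optimal 3D rule, and Section 4 treats pixel data. The proofs and four lemmas are in the Appendix.

## 2 Multiscale smoothers for 2D and 3D images

### 2.1 Image model

Let $d\in\{2,3\}$. On the torus $\mathbb T=[-1/2,1/2)^d$ we observe
$$Y(dx)=f(x)\,dx+\varepsilon W(dx),$$
where $W$ is white noise and $\varepsilon$ is known. Write $x=(x',x_d)$ and fix $0<\lambda\le10^{-4}$. The image is $f=f_g=\mathbf 1\{x_d\le g(x')\}$, where $g$ lies in the class $\mathcal G$ of $C^2$ functions on $[-1/2,1/2]^{d-1}$ with
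$$|g|\le\lambda,\qquad|\partial_ig|\le\lambda,\qquad(\lambda/2)I\preceq\nabla^2g\preceq2\lambda I.$$
Circular shifts create artificial jumps at the frame. We therefore use the risk $\mathrm E\|T-f_g\|^2_{\mathcal D}$, with the $L^2$ norm taken over $\mathcal D=[-1/4,1/4]^d$.

All statements are for sufficiently small $\varepsilon$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $\varepsilon$ or $g$.

### 2.2 Parent-child rules

For dyadic $h\le1/2$, the parent $y+[-h,h)^d$ has children $Q_{h,e}(y)$ of side $h$, indexed by their orthants $e\in\{\pm1\}^d$. Their observed averages form the vector
$$S_h(y)=\big(h^{-d}Y(Q_{h,e}(y))\big)_e.$$
A *rule* $F$ is a family of locally bounded Borel maps $F_h:\mathbb R^{2^d}\to\mathbb R^{2^d}$, all but finitely many zero, with $\sum_eF_{h,e}=0$. Given any probability distribution $\pi$ of shifts, the corresponding *smoother* is
$$T=Y(\mathbb T)+\int\sum_h\ \sum_{y\in u+h\mathbf 1+2h\mathbb Z^d}\ \sum_eF_{h,e}(S_h(y))\,\mathbf 1_{Q_{h,e}(y)}\ \pi(du).\tag{1}$$
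Both $F$ and $\pi$ may depend on $\varepsilon$. A rule has *linear growth* if, for a fixed constant $B$,
$$|F_h(S)|_\infty\le B(1+|S|_\infty)\quad\text{for all }h,S.\tag{2}$$

Equations (7), (8) and (13) of Li and Ghosal (2014), averaged over circular shifts, have the form (1). Their $F_h(S)$ is a convex combination of shrunken orthogonal projections of $S$. It satisfies (2) with $B=2^{d/2}$ for all values of their parameters.

Haar thresholding also satisfies (2). Soft thresholding of an $N(\theta,\varepsilon^2)$ variable at $\varepsilon\sqrt{2\log m}$ has risk $\lesssim\varepsilon^2/m+\min(\theta^2,\varepsilon^2\log m)$ (Donoho and Johnstone, 1994). Let $T^b$ apply it at the levels $h\ge b$, with $m=b^{-d}$. Let $A$ be the $\pi$-average of the projections onto functions constant on the shifted grid of side $b$. At level $h$, the image has $O(h^{1-d})$ nonzero Haar coefficients, each of size $O(h^{d/2})$. By Jensen's inequality,
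$$\mathrm E\|T^b-Af\|^2\lesssim\varepsilon^2+\sum_{h\ge b}h^{1-d}\min\{h^d,\varepsilon^2\log(1/b)\}.\tag{3}$$
Since $\|Af-f\|^2\lesssim b$, taking $b\asymp\varepsilon^{2/d}$ gives risk $O((\varepsilon^2\ell)^{1/d})$.

### 2.3 Asymptotic properties

The first theorem shows that no rule of linear growth improves on this bound at any image in the class. It allows tuning even by an oracle who knows both the image and the noise.

**Theorem 1.** *Let $\mathcal L$ be a nonrandom list of at most $\exp(\varepsilon^{-1/2})$ smoothers satisfying (2) with a common $B$. For every $g\in\mathcal G$,*
$$\mathrm E\min_{T\in\mathcal L}\|T-f_g\|_{\mathcal D}^2\gtrsim(\varepsilon^2\ell)^{1/d}.$$

The main theorem removes the growth condition. Let
$$\mathcal R_d(\varepsilon)=\inf_{F,\pi}\ \sup_{g\in\mathcal G}\mathrm E\|T-f_g\|_{\mathcal D}^2,$$
where the infimum is over all nonrandom rules and shift distributions.

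**Theorem 2.** *The optimal risks satisfy*

*(a) $\varepsilon\ell^{-1/2}\lesssim\mathcal R_2(\varepsilon)\lesssim\varepsilon\ell^{1/2}$;*

*(b) $\mathcal R_3(\varepsilon)\asymp\varepsilon^{4/5}$.*

*The rate in (b) is attained with uniform shifts by a rule whose blocks all have side $\gtrsim\varepsilon^{0.59}$.*

Thus the optimal rule recovers a sharper edge than thresholding does, although all its blocks are larger than the thresholding resolution $\varepsilon^{2/3}$.

The lower bounds hold for every image class containing ours. The 3D upper bound uses the known intensities, the convexity and the small slope, and we do not prove it for steep boundaries. Its constant is large, so it describes what the design permits asymptotically.

## 3 An optimal rule for 3D images

### 3.1 Fitting a plane

From the eight child averages compute
$$\hat t=h-\frac h4\sum_eS_e,\qquad\hat s_i=\frac12\sum_ee_iS_e\quad(i=1,2).\tag{4}$$
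Suppose that there is no noise and the boundary is a plane passing between the top and bottom faces of the parent. Then $\hat s$ is its slope, and $\hat t$ is the height of the center $y$ above it.

A *profile* is a function $p(t,s)$ on $\mathbb R\times\mathbb R^2$. For a finite signed measure $m$ on $\mathbb R^3$, define
$$[p](x)=p(x_3-g(x'),\nabla g(x')),\qquad(m\cdot p)(t,s)=\int p(t-v_3+s\cdot v',s)\,m(dv).$$
For a planar boundary, $[m\cdot p]=m*[p]$. We identify measures with their convolution operators.

### 3.2 Spreading filters

Let $\tau_i^a$ denote translation by $a$ in coordinate $i$. For $h=2^{-l}$ put $h^*=(-1)^lh$. Let $\theta_h$ equal
$$\theta_{h,e}=e_1e_2e_3\mathbf 1\{e_3h^*>0\}$$
on $Q_{h,e}(0)$, and zero outside this parent. The eight values sum to zero, and
$$\partial_1\partial_2\partial_3\theta_h=V_h:=(I-\tau_3^{h^*})\prod_{i=1,2}(2I-\tau_i^h-\tau_i^{-h}).\tag{5}$$
Weighting the translates of $\theta_h$ by $\partial_1\partial_2\partial_3u$ therefore produces $V_hu$. This contains a copy of $u$, however fine its detail, together with displaced copies. We use successive levels to spread out the unwanted copies.

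Define the Fejér filters $G_i^h=64^{-2}\sum_{k,k'=0}^{63}\tau_i^{(k-k')h}$. By symmetry,
$$I-G_i^h=(2I-\tau_i^h-\tau_i^{-h})\widetilde G_i^h,$$
where $\widetilde G_i^h$ is a fixed linear combination of the $\tau_i^{kh}$ with $|k|\le62$. Given a starting level $h_0$, put $R_0=I$ and, for $h=2^jh_0$,
$$P_j=\tfrac12\widetilde G_1^h\widetilde G_2^hR_j,\qquad R_{j+1}=R_j-V_hP_j.\tag{6}$$
Equivalently,
$$R_{j+1}=\big\{I-\tfrac12(I-\tau_3^{h^*})(I-G_1^h)(I-G_2^h)\big\}R_j.$$
The signs of $h^*$ alternate, so $R_j$ and $P_j$ are supported in
$$\{v\in h_0\mathbb Z^3:\ |v'|_\infty\le125h,\ |v_3|\le2h/3\}.\tag{7}$$
Lemma 2 shows that the sums of their squared coefficients are $O(2^{-0.72j})$.

### 3.3 The rule

Round all the following scales down to dyadic numbers. Let $w_0=\varepsilon^{4/5}$ and $b=\varepsilon^{0.59}$, and take $\pi$ uniform. Then $A$ is convolution with a symmetric probability measure on $[-b,b]^3$. We estimate $Af$ by $T^b$, and it remains to estimate $(I-A)f$.

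Fix a smooth nonincreasing $\Phi$ with $\Phi(t)=1$ for $t\le-1$ and $\Phi(t)+\Phi(-t)=1$. Put $\Phi_w(t)=\Phi(t/w)$. For dyadic $w\in[w_0,b]$, define
$$\varphi_w=(I-A)\cdot(\Phi_w-\Phi_{2w})\quad(w<b),\qquad\varphi_b=(I-A)\cdot\Phi_b.$$
These profiles sum to $(I-A)\cdot\Phi_{w_0}$. With $K=w/w_0$, let
$$h_w=\varepsilon^{2/5}K^{-9/10},\qquad H_w=\varepsilon^{2/5}K^{1/2}.$$
Since $K\lesssim\varepsilon^{-0.21}$, every $h\in[h_w,H_w]$ satisfies
$$\varepsilon^{0.589}\lesssim h=o(1),\qquad w\le b=o(h),\qquad\kappa:=h^2+\varepsilon h^{-1/2}\lesssim w.\tag{8}$$

For each $w$, run (6) from $h_0=h_w$. At each level $h=2^jh_w<H_w$, set
$$p=P_j\cdot\varphi_w,\qquad q=s_1s_2\,\partial_t^3p,$$
and add to the $e$th component of the thresholding rule the term
$$(2h)^3\,\theta_{h,e}\,q(\hat t,\hat s)\,\mathbf 1\{|\hat s|_\infty\le2\lambda\}.\tag{9}$$
This completes the definition of the rule.

When $|s|_\infty\le2\lambda$, (7) shows that $p(\cdot,s)$ is supported in $|t|\le2h/3+500\lambda h+3b$. Hence
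$$p(t,s)=0\qquad\text{if }|s|_\infty\le2\lambda\text{ and }|t|\ge3h/4.\tag{10}$$
Only parents that are well placed to fit the plane are asked to contribute.

## 4 Extension to pixel data

Let $n=2^L$, $\delta=1/n$ and $\varepsilon=\sigma n^{-d/2}$, with $\sigma>0$ fixed. The averages of $Y$ over pixels of side $\delta$ are independent $N(\mu_k,\sigma^2)$ variables, where $\mu$ is the pixel-averaged image. Call (1) a *pixel smoother* if $F_h=0$ for $h<\delta$ and $\pi$ is supported on $\delta\mathbb Z^d$. Its mean squared error is $\mathrm E\|T-\mu\|_{\mathcal D}^2$.

**Theorem 3.** *For fixed $\sigma$ and large $n$, the following hold.*

*(a) For any list $\mathcal L$ of pixel smoothers as in Theorem 1 and any $g\in\mathcal G$,*
$$\mathrm E\min_{T\in\mathcal L}\|T-\mu\|^2_{\mathcal D}\gtrsim(\log n)^{1/d}/n.$$

*(b) If $d=2$, every pixel smoother has worst-case mean squared error $\gtrsim1/(n\log n)$ over $\mathcal G$.*

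*(c) If $d=3$, some pixel smoother has mean squared error $\lesssim n^{-6/5}$, uniformly over $\mathcal G$.*

Part (a) covers the CRP smoother with any fixed set of shifts and any data-driven choice of its $2L+1$ parameters, provided each is stored in at most $n^{1/4}$ bits. Part (c) shows that the 3D gain does not depend on sub-pixel shifts. We do not claim that its exponent is optimal for this loss, which ignores detail within a voxel.

## Appendix

A *test cube* $J$ is an axis-parallel cube of side $2w$. Let $\psi_J$ be the product of the Haar functions of its $d$ sides, with values $\pm1$ on $J$. By the product structure, the indicator of a box with no corner in $J$ is orthogonal to $\psi_J$. For disjoint test cubes in $\mathcal D$, Bessel's inequality gives
$$\|T-f\|_{\mathcal D}^2\ge(2w)^{-d}\sum_J\langle T-f,\psi_J\rangle^2.\tag{11}$$

### Proof of Theorem 1

Let $r$ be the largest dyadic number with $(6r)^d\le\varepsilon^2\ell/2$, so that $r\le\varepsilon^{0.6}$. Put $w=\eta r$, for a small constant $\eta$ chosen below.

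By Dudley's entropy bound, the expected supremum of the absolute noise averages over cubes of side $r$ is $O(\varepsilon r^{-d/2}\sqrt\ell)=O(1)$. Larger dyadic cubes are unions of these. Hence there is an event $\Omega$ of probability at least $1/2$ on which $|S_h(y)|_\infty\le C$ for all $h\ge r$ and all $y$.

Since $\partial_i^2g\ge\lambda/2$, the set $\{|\partial_ig|\le\lambda/50\}$ occupies less than a third of $[-1/8,1/8]^{d-1}$. As $\nabla g$ is $2\lambda$-Lipschitz, there is a $(d-1)$-cube of fixed size in $[-1/5,1/5]^{d-1}$ on which $|\partial_ig|\ge\lambda/100$ for all $i$. Place in it a grid of $m\asymp r^{1-d}$ bases of side $2w$, with spacing $10r$.

Fix $T\in\mathcal L$. Split its sum over levels into a coarse part ($h>r$) and a fine part ($h\le r$). Define the *load* of a base as
$$\sum_{h>r}\pi\{u:\text{the first side of the base meets }u_1+h\mathbb Z\}.$$
Averaged over the bases and over a common offset in $[0,10r)^{d-1}$, the load is $O(\sum_{h>r}w/h)=O(\eta)$. Choose an offset for which at least $m/2$ bases have load $O(\eta)$, and keep these bases.

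Lemma 1 gives a test cube $J$ over each of them with $|\langle f,\psi_J\rangle|\ge c_1w^d$. The *column* of $J$ consists of $J$ and its upward translates by $10rk$, $1\le k\le1/(50r)$. On $\Omega$, condition (2) bounds the inner product of the coarse part with any test function in the column by $C\eta w^d$. Choose $\eta$ so that this is at most $c_1w^d/4$.

Say that a cube *fires* if the inner product of its test function with the fine part has absolute value at least $c_1w^d/2$. This depends only on the data in the concentric cube of side $6r$. These neighborhoods are disjoint, so the firing events are independent.

Translation by $10r$ preserves every fine grid, so all cubes in a column apply the same test. The translates of $J$ see pure noise and fire with a common probability $p_0$. By Cauchy–Schwarz applied to the likelihood ratio,
$$\mathrm P(J\text{ fires})\le\{p_0\exp((6r)^d/\varepsilon^2)\}^{1/2}\le(p_0\varepsilon^{-1/2})^{1/2}.$$
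If $p_0\le r$, then $J$ fails to fire with probability at least $1/2$. If $p_0>r$, some translate fires with probability bounded away from zero. On $\Omega$, either outcome gives a cube in the column with $|\langle T-f,\psi\rangle|\ge c_1w^d/4$.

By Hoeffding's inequality, one of these outcomes occurs in at least $cm$ columns, except with probability $e^{-cm}$. Since $m\gtrsim\varepsilon^{-0.6}$, a union bound makes this hold for all $T\in\mathcal L$ with probability tending to one. On the intersection with $\Omega$, (11) gives loss $\gtrsim mw^d\asymp r$. ∎

### Proof of the lower bounds in Theorem 2

Take $w=\varepsilon\ell^{-1/2}$ if $d=2$ and $w=\varepsilon^{4/5}$ if $d=3$. Let $g_0=\lambda|x'|^2/2$ and $\rho=C\sqrt w$. Pack $[1/8,1/4]^{d-1}$ with cubes of side $\rho$. Let $\beta_j\in[0,1]$ be a rescaled smooth bump, supported in the $j$th cube and equal to one on the concentric cube of half the side. For large $C$, all the functions
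$$g_\nu=g_0+3w\sum_j\nu_j\beta_j,\qquad\nu_j\in\{0,1\},$$
belong to $\mathcal G$.

Apply Lemma 1 to $g_0$ to obtain $\asymp w^{1-d}$ disjoint test cubes over the plateaus of the bumps. Fix one of them, $J$, over bump $j$. Fix all other coordinates of $\nu$, and let $\Delta$ be the change in the image when $\nu_j$ goes from 0 to 1. Then $|\langle\Delta,\psi_J\rangle|\gtrsim w^d$ and $0\le\Delta\le1$. The support of $\Delta$ lies within $O(\rho)$ of $J$. It meets every axis-parallel line in length $O(w)$, because $\partial_ig_0\ge\lambda/8$ there.

Call a parent *relevant* if one of its children has a corner in $J$. Let $\mathcal H$ be the closed span of the indicators of all children of relevant parents. For every $F$ and $\pi$, the statistic $\langle T,\psi_J\rangle$ depends only on $Y$ restricted to $\mathcal H$. We claim that the orthogonal projection onto $\mathcal H$ satisfies
$$\|\Pi_{\mathcal H}\Delta\|^2\lesssim w^2\sum_{w\le h\le C'\rho}h^{d-2},\tag{12}$$
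where the sum is over dyadic $h$.

Center $J$ at the origin. Put $B_h=[-2h-w,2h+w]^d$ for $h\le1/8$, and $B_{1/4}=\mathbb T$. Let $h_1$ be the least dyadic number with $h_1\ge4w$. Partition $\mathbb T$ into $B_{h_1}$ and the shells $B_h\setminus B_{h/2}$, $h_1<h\le1/4$. In shell $h$, cut each axis into the short intervals $kh+[-w,w]$ and the long intervals between them. This divides the shell into $O(1)$ product cells.

Let $\mathcal H'$ consist of the functions that are arbitrary on $B_{h_1}$ and, on each cell, constant in its long coordinates. A relevant parent of level $h'<h$ lies in $B_{h/2}$. If $h'\ge h$, the faces of its children have coordinates in $h\mathbb Z+[-w,w]$. Thus $\mathcal H\subset\mathcal H'$.

Projection onto $\mathcal H'$ averages over the long coordinates. On a cell having such a coordinate, the projection of $\Delta$ is $O(w/h)$ and contributes $O(w^2h^{d-2})$ to the squared norm. Each remaining cell, and $B_{h_1}$, has volume $O(w^d)$. Only shells with $h\lesssim\rho$ meet the support of $\Delta$. This proves (12).

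The right side of (12) is $O(w^2\ell)$ for $d=2$ and $O(w^{5/2})$ for $d=3$, hence $O(\varepsilon^2)$ in both cases. The two Gaussian experiments restricted to $\mathcal H$ therefore have total variation distance bounded away from one. It follows that $\mathrm E\langle T-f,\psi_J\rangle^2$, averaged over $\nu_j$, is $\gtrsim w^{2d}$. Averaging (11) over $\nu$ gives risk $\gtrsim w$. ∎

### Proof of the upper bounds in Theorem 2

Part (a) follows from (3). For (b), fix $w$ and $h=2^jh_w<H_w$. The term (9) contributes $\theta_h*c$ to the smoother, where
$$c(y)=q(\hat t(y),\hat s(y))\mathbf 1\{|\hat s(y)|_\infty\le2\lambda\}.$$
We shall prove
$$\big(\mathrm E\|\theta_h*c-[V_h\cdot p]\|^2_{\mathcal D}\big)^{1/2}\lesssim\kappa w^{-1/2}2^{-0.36j}+\varepsilon^5.\tag{13}$$

*Step 1: linearizing the fitted plane.* Extend $W$ from $[-1/2,1/2)^3$ to white noise on $\mathbb R^3$, and put $N_e(y)=h^{-3/2}W(Q_{h,e}(y))$. Let $g_{e'}(y')$ be the average of $g$ over quadrant $e'$ of $y'+[-h,h]^2$. For $z\in\mathbb R^8$ define
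$$\tilde a(y',z)=\frac14\sum_{e'}g_{e'}(y')+\frac{\varepsilon}{4h^{1/2}}\sum_ez_e,$$
$$\tilde s_i(y',z)=\frac1{2h}\sum_{e'}e'_ig_{e'}(y')+\frac{\varepsilon}{2h^{3/2}}\sum_ee_iz_e.$$
The first term of $\tilde s_i$ is a weighted average of $\partial_ig$ over $y'+[-h,h]^2$. Let $\chi$ be a smooth cutoff equal to one on $[-0.3,0.3]^2$ and supported in $[-0.4,0.4]^2$. Put
$$\zeta(y,z)=\chi(y')\,q(y_3-\tilde a,\tilde s).$$

Suppose that $y\in[-0.3,0.3]^3$ and $\varepsilon h^{-3/2}|N(y)|_\infty\le\lambda/4$. At $z=N(y)$ we then have $|\tilde s|_\infty\le2\lambda$, and there are two cases.

- If $|y_3-g(y')|\le0.9h$, the boundary passes between the top and bottom faces of the parent. Then $(\hat t,\hat s)=(y_3-\tilde a,\tilde s)$.
- Otherwise $|\hat t|$ and $|y_3-\tilde a|$ both exceed $0.8h$, since the noiseless $\hat t$ is the average of $y_3-g$ clipped to $[-h,h]$. By (10), both $c$ and $\zeta$ vanish.

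In either case $c(y)=\zeta(y,N(y))$. By (8), the condition on the noise fails with probability $O(\exp(-\varepsilon^{-0.2}))$. Also $|q|\le\varepsilon^{-C}(1+|s|)^2$. Replacing $c$ by $\zeta(\cdot,N(\cdot))$ therefore costs $O(\varepsilon^5)$ in (13).

*Step 2: a majorant.* Write $\mathsf D=(w\partial_t,wh^{-1}\partial_{s_1},wh^{-1}\partial_{s_2})$. For $Z\ge1$ and a large constant $C$, let $M_Z(t,s)$ be the supremum of $|\mathsf D^\alpha p(\bar t,\bar s)|$ over
$$|\alpha|\le8,\qquad|\bar t-t|\le CZw,\qquad|\bar s-s|\le CZw/h.$$
Sobolev's inequality in the variables $(t/w,hs/w)$, Fubini's theorem and Lemma 3 give
$$\int_{|s|\le1}\int M_Z^2\,dt\,ds\lesssim Z^9w2^{-0.72j}.$$
By uniform convexity, the map $x\mapsto(x_3-g(x'),\nabla g(x'))$ is injective, with Jacobian at least $\lambda^2/4$ in absolute value. Hence, with the norm taken over $[-1/2,1/2]^2\times\mathbb R$,
$$\|[M_Z]\|^2\lesssim Z^9w2^{-0.72j}.\tag{14}$$

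*Step 3: the error at one level.* Define
$$\Psi(x,y',z)=\chi(y')\,p\big(x_3-\tilde a-\tilde s\cdot(x'-y'),\tilde s\big),\qquad u(x)=\chi(x')[p](x).$$
Then $\zeta$ is $\partial_{x_1}\partial_{x_2}\partial_{x_3}\Psi$ evaluated at $x=y$. Along this diagonal, the total derivative in coordinate $i$ is $\partial_{x_i}+\partial_{y_i}$. Therefore
$$\zeta(y,z)=\sum_{\beta\in\{0,1\}^2}(-1)^{|\beta|}\,\partial_1^{1-\beta_1}\partial_2^{1-\beta_2}\partial_3\big\{(\partial_{y'}^\beta\Psi)(y,y',z)\big\}.\tag{15}$$

Let $Z=1+|z|$ and $|x'-y'|_\infty\le h$. The arguments of $p$ in $\Psi$ and in $u$ differ, in the variables $(t,hs)$, by
$$\Theta=\big(g(x')-\tilde a-\tilde s\cdot(x'-y'),\ h(\tilde s-\nabla g(x'))\big).$$
At $z=0$, the bound on $\nabla^2g$ gives
$$\tilde a-g(y')=O(h^2),\qquad\tilde s-\nabla g(y')=O(h),\qquad\nabla\tilde a-\tilde s=O(h),$$
$$\nabla^2\tilde a=O(1),\qquad\nabla\tilde s=O(1),\qquad\nabla^2\tilde s=O(1/h).$$
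The noise terms of $\tilde a$ and $h\tilde s$ are linear in $z$, with constant coefficients of size $O(\varepsilon h^{-1/2})$. It follows that
$$|h^{|\beta|}\partial_{y'}^\beta\partial_z^\alpha\Theta|\lesssim\kappa Z\qquad\text{for all }\alpha\text{ and all }\beta\in\{0,1\}^2.$$
By (8), $h\le\kappa/w\lesssim1$. The chain rule, or the mean value theorem when $\alpha$ and $\beta$ both vanish, now gives
$$\big|h^{|\beta|}\partial_{y'}^\beta\partial_z^\alpha\{\Psi(x,y',z)-u(x)\}\big|\lesssim Z^8\frac\kappa w[M_Z](x),\qquad|\alpha|\le6.\tag{16}$$

The norm $\|\cdot\|_h$ in Lemma 4 satisfies
$$\|\partial_1^{1-\beta_1}\partial_2^{1-\beta_2}\partial_3v\|_h\lesssim h^{|\beta|}\|v\|.$$
Combining that lemma with (14), (15) and (16), we obtain
$$\mathrm E\|\theta_h*\zeta(\cdot,N(\cdot))-V_hu\|^2\lesssim(\kappa/w)^2w2^{-0.72j}.$$

It remains to compare $V_hu$ with $[V_h\cdot p]$ on $\mathcal D$. For each of the $O(1)$ displacements $v$ in $V_h$, the arguments of $p$ in the corresponding terms differ by $O(h^2)$ in $t$ and by $O(h)$ in $s$. The terms therefore differ by $O(\kappa/w)[M_1](x-v)$. Another use of (14) proves (13).

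*Step 4: summation.* Write $2^{j_w}=H_w/h_w\asymp K^{1.4}$. By (6), the profiles $V_h\cdot p$ sum over $j<j_w$ to $\varphi_w-R_{j_w}\cdot\varphi_w$. Lemma 3 and the change of variables in Step 2 give
$$\|[R_{j_w}\cdot\varphi_w]\|_{\mathcal D}\lesssim w^{1/2}2^{-0.36j_w}\asymp w_0^{1/2}K^{-0.004}.$$
The main terms in (13) sum over $j$ to at most a constant times
$$\varepsilon h_w^{-1/2}w^{-1/2}+H_w^2w^{-1/2}2^{-0.36j_w}\asymp w_0^{1/2}(K^{-0.05}+K^{-0.004}).$$
Both bounds are summable over dyadic $K$, and there are only $O(\ell^2)$ remainders $\varepsilon^5$. Thus the terms (9) together estimate $[(I-A)\cdot\Phi_{w_0}]$ with risk $O(w_0)$.

For $|v|_\infty\le b$, the functions $f(x-v)$ and $\Phi_{w_0}(x_3-g(x')-v_3+\nabla g(x')\cdot v')$ differ on $\mathcal D$ only in a layer of thickness $O(w_0+b^2)=O(w_0)$. Hence
$$\|[(I-A)\cdot\Phi_{w_0}]-(I-A)f\|_{\mathcal D}^2\lesssim w_0.$$
Finally, (3) gives $\mathrm E\|T^b-Af\|^2\lesssim\varepsilon^2b^{-2}\ell\asymp\varepsilon^{0.82}\ell\lesssim w_0$. The total risk is $O(\varepsilon^{4/5})$. ∎

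### Proof of Theorem 3

(a) A pixel smoother is constant on pixels, so
$$\|T-f\|_{\mathcal D}^2=\|T-\mu\|_{\mathcal D}^2+\|\mu-f\|_{\mathcal D}^2.$$
The last term is $O(1/n)$, and Theorem 1 applies.

(b) Repeat the lower bound of Theorem 2 with $w=\delta$, but with bumps of height $a=\delta/\sqrt{\log n}$ and width $\rho=C\sqrt a$. On the plateaus, at distance at least $2\delta$ from their ends, there are $\asymp n$ points $x_*$ with $g_0(x_*)\in\delta\mathbb Z$. For each, let $J$ be a $2\times2$ pixel square whose floor is at height $g_0(x_*)$ and whose vertical midline is within $\delta/2$ of $x_*$. These squares are disjoint.

Inside $J$, the support of $\Delta$ lies in the lower row. It has thickness $a$ to the right of $x_*$ and area $O(a^2)$ to the left. Thus
$$|\langle\Delta,\psi_J\rangle|\ge a\delta/2-O(a^2)\gtrsim a\delta.$$
Only parents aligned with the pixels now enter $\mathcal H$, so we may replace $\Delta$ by its pixel average. This is at most $a/\delta$, and its support meets axis-parallel lines in length $O(\delta)$. The proof of (12) gives
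$$\|\Pi_{\mathcal H}\Delta\|^2\lesssim(a/\delta)^2\delta^2\log n\lesssim\varepsilon^2.$$
Applying (11) with $\mu$ in place of $f$ gives mean squared error $\gtrsim na^2=1/(n\log n)$.

(c) Take $\pi$ uniform on the pixel lattice. Note that $b\asymp n^{-0.885}\gg\delta$. On pixel images, $A$ is convolution with a symmetric probability measure on $\delta\mathbb Z^3\cap[-b,b]^3$, and we use this measure in Section 3.3. By (3), $T^b$ estimates $A\mu$ with risk $O(w_0)$.

Let $\partial_i^\delta=(I-\tau_i^\delta)/\delta$. For $v\in[0,\delta)^3$, define
$$q^v(t,s)=\partial_{x_1}^\delta\partial_{x_2}^\delta\partial_{x_3}^\delta\,p(t+x_3-s\cdot x',s)\big|_{x=v}.$$
The rule uses the average of $q^v$ over $v$ in place of $q$ in (9).

First fix $v$ and use $q^v$. Repeat the upper bound proof with integrals replaced by lattice sums of weight $\delta^3$, and with target functions evaluated at $k+v$, $k\in\delta\mathbb Z^3$. The steps change as follows.

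1. Identity (5) holds with $\partial_i^\delta$ in place of $\partial_i$, by telescoping.
2. Step 1 is unchanged, since the support in (10) grows by only $O(\delta)=o(h)$.
3. On the diagonal $x=y+v$, the total difference is $\partial_{x_i}^\delta+\tau_{x_i}^\delta\partial_{y_i}^\delta$. This gives (15) with these differences in place of derivatives. A difference in $y'$ is an average of derivatives at points with $|x'-y'|_\infty\le2\delta\le h$, so (16) applies.
4. Lemma 4 holds on the lattice, and the symbol of $\partial_i^\delta$ is bounded by $|\omega_i|$.

The resulting bounds are those of Steps 3 and 4, with each squared $L^2$ norm replaced by a lattice sum at offset $v$. Averaging over $v$ turns these sums back into the same integrals. So, if $T_v$ denotes the total output of the terms (9) with $q^v$,
$$\delta^{-3}\int_{[0,\delta)^3}\mathrm E\ \delta^3\sum_k\big|T_v(k)-((I-A)f)(k+v)\big|^2\,dv\lesssim w_0,$$
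where $k$ runs over the lower corners of the voxels in $\mathcal D$. By Jensen's inequality, the average of $T_v$ estimates $(I-A)\mu$ with risk $O(w_0)=O(n^{-6/5})$. ∎

### Lemmas used in the proofs

**Lemma 1.** *Let $g\in\mathcal G$ satisfy $|\partial_ig|\ge c_0>0$ for all $i$ on a $(d-1)$-cube of side $2w$. There is a test cube $J$ with this base that lies below the graph of $g+3w$ and satisfies $|\langle f_g,\psi_J\rangle|\ge c_1w^d$. The constant $c_1>0$ depends only on $c_0$ and $\lambda$.*

*Proof.* The maximum $g^*$ of $g$ on the base is attained at a corner $x^*$, and
$$c_0|x'-x^*|_1\le g^*-g(x')\le\lambda|x'-x^*|_1.$$
Put the floor of $J$ at height $g^*-c_0w$. The part of $J$ below the graph then lies in one of its $2^d$ subcubes and has volume $\gtrsim w^d$. The top of $J$ is below $g^*+2w\le\min g+3w$. ∎

**Lemma 2.** *The filters (6) satisfy $\sum_vR_j(v)^2+\sum_vP_j(v)^2\lesssim2^{-0.72j}$.*

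*Proof.* It suffices to treat $R_j$, rescaled so that $h_0=1$. Let $\widehat G\in[0,1]$ be the symbol of the Fejér filter with unit step, and put
$$u_i=1-\{1-\widehat G(2^i\omega_1)\}\{1-\widehat G(2^i\omega_2)\}.$$
Then
$$|\widehat R_j(\omega)|^2=\prod_{i<j}\Big\{\frac{1+u_i^2}2+\frac{1-u_i^2}2\cos(2^i\omega_3)\Big\}.$$
No nonempty signed sum of distinct powers of two vanishes, so the mean over $\omega_3$ is $2^{-j}\prod_i(1+u_i^2)$. Also
$$1+u_i^2\le\{1+\widehat G(2^i\omega_1)\}\{1+\widehat G(2^i\omega_2)\}.$$
By Parseval's identity, $\sum_vR_j(v)^2\le2^{-j}I_j^2$, where
$$I_j=\frac1{2\pi}\int_0^{2\pi}\prod_{i<j}\{1+\widehat G(2^i\omega)\}\,d\omega=\sum_{E\subset\{0,\dots,j-1\}}\mathrm P\Big(\sum_{i\in E}2^iX_i=0\Big).$$
Here the $X_i$ are independent, and each is a difference of two independent uniform variables on $\{0,\dots,63\}$.

Reveal the $X_i$, $i\in E$, in increasing order. If the next element of $E$ is $i+k$, a zero sum confines $X_i$ to at most one residue class modulo $2^k$. This has probability at most $2^{-k}+1/64$. Now
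$$\sum_{k\ge1}(2^{-k}+1/64)(1.1)^{-k}=\frac56+\frac5{32}=\frac{95}{96}.$$
The gaps of a set $E$ with least element $i$ sum to at most $j-i$. Summing over $i$ and the gaps gives
$$I_j\le1+96\sum_{i<j}(1.1)^{j-i}\lesssim(1.1)^j.$$
Finally, $(1.1)^2/2=0.605<2^{-0.72}$. ∎

**Lemma 3.** *Let $h=2^jh_w$ and $p=P\cdot\varphi_w$, where $P$ is $P_j$ or $R_j$. For each fixed $\alpha$ and all $Z\ge1$,*
$$\int_{|s|\le Z}\int|\mathsf D^\alpha p|^2\,dt\,ds\lesssim Z^6w2^{-0.72j}.$$

*Proof.* The Fourier transform in $t$ is $\hat p(\xi,s)=\widehat P(-\xi s,\xi)\hat\varphi_w(\xi,s)$. For all fixed $\beta$ and $M$,
$$|(wh^{-1}\partial_s)^\beta\hat\varphi_w|\lesssim(1+|s|)^2\,w^2|\xi|\,(1+w|\xi|)^{-M}.\tag{17}$$
For $w<b$, this holds because $\Phi_1-\Phi_2$ is smooth, odd and compactly supported, and each scaled derivative of $1-\widehat A(-\xi s,\xi)$ costs at most $wb|\xi|/h\le w|\xi|$.

For $w=b$, we have $\hat\varphi_b=\{1-\widehat A(-\xi s,\xi)\}k(b\xi)/\xi$ for a Schwartz function $k$. By symmetry of $A$, the factor in braces equals
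$$\int\{1-\cos(\xi(v_3-s\cdot v'))\}\,A(dv).$$
Its $s$-derivative of order $\beta$ is $O((1+|s|)^2(b\xi)^2(1+b|\xi|)^{|\beta|})$, which again gives (17).

A scaled derivative falling on $\widehat P$ produces a factor $w\xi$ and multiplies each coefficient by $v_i/h=O(1)$. This preserves the bound of Lemma 2. Powers of $w\xi$ are absorbed by (17). It therefore suffices to bound the product of the right side of (17) with $\widehat P$, for any filter $P$ on $h_w\mathbb Z^3$ satisfying Lemma 2.

Let $\bar P(\xi)$ be the mean of $|\widehat P(\omega',\xi)|^2$ over a period in $\omega'$. By periodicity,
$$\int_{|s|\le Z}|\widehat P(-\xi s,\xi)|^2ds\lesssim\{Z+(h_w|\xi|)^{-1}\}^2\bar P(\xi).$$
Since $w\le h_w$, the factor $w|\xi|$ in (17) cancels the singularity at zero. The required integral is thus
$$\lesssim Z^6w^2\int(1+w|\xi|)^{-2}\bar P(\xi)\,d\xi\lesssim Z^6w\sum_vP(v)^2,$$
because $\bar P$ has period $2\pi/h_w\le2\pi/w$ and mean $\sum_vP(v)^2$. ∎

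**Lemma 4.** *Define*
$$\|v\|_h^2=\int|\hat v(\omega)|^2\prod_{i=1}^3\frac{h^2}{1+h^2\omega_i^2}\,d\omega.$$
*Let $z$ be standard normal in $\mathbb R^8$. Suppose that $\zeta(y,z)$ and its $z$-derivatives up to order six are square integrable. Then, for nonrandom $u\in L^2(\mathbb R^3)$,*
$$\mathrm E\|\theta_h*\zeta(\cdot,N(\cdot))-V_hu\|^2\lesssim\sum_{|\alpha|\le6}\mathrm E\big\|\partial_z^\alpha\{\zeta(\cdot,z)-\partial_1\partial_2\partial_3u\}\big\|_h^2.$$
*The same holds on $\delta\mathbb Z^3$ for dyadic $\delta\le h$, with $\partial_i^\delta$ in place of $\partial_i$ and frequencies $|\omega_i|\le\pi/\delta$.*

*Proof.* Expand $\zeta-\partial_1\partial_2\partial_3u$ in orthonormal Hermite polynomials of $z$, and let $\zeta_k(y)$ be the symmetric tensor of coefficients of degree $k$. The term involving $u$ affects only $\zeta_0$. By (5), degree zero contributes $\|\theta_h*\zeta_0\|^2\lesssim\|\zeta_0\|_h^2$.

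The cross-covariance of $N(y)$ and $N(y-v)$ is $\bigotimes_i\gamma(v_i/h)$. Here $\gamma$ is a fixed continuous, piecewise linear $2\times2$ matrix function, supported in $[-2,2]$, with operator norm at most one. The autocorrelation of $\theta_h$ is $\prod_ih\,a_i(v_i/h)$, with fixed continuous, compactly supported, piecewise linear $a_i$.

By Mehler's formula, different degrees are uncorrelated, and degree $k$ contributes
$$\iint\langle\zeta_k(y),\mathcal K_k(y-\bar y)\zeta_k(\bar y)\rangle\,dy\,d\bar y,\qquad\mathcal K_k(v)=\bigotimes_{i=1}^3h\,(a_i\gamma^{\otimes k})(v_i/h).$$
In operator norm, $a_i\gamma^{\otimes k}$ has integral $O(1)$, and its second distributional derivative has total variation $O((1+k)^2)$. Therefore
$$\|\widehat{\mathcal K}_k(\omega)\|\lesssim(1+k)^6\prod_i\frac{h^2}{1+h^2\omega_i^2}.\tag{18}$$
By Plancherel's theorem, the total is $\lesssim\sum_k(1+k)^6\|\zeta_k\|_h^2$. The squared derivatives of order $m$ in $z$ weight degree $k$ by $k(k-1)\cdots(k-m+1)$. The sum of these weights over $0\le m\le6$ is $\gtrsim(1+k)^6$, which proves the claim.

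On the lattice, Poisson summation adds the aliases of $\widehat{\mathcal K}_k$. They add $O(\delta^2)$ to each factor of the product in (18). Since $\delta^2\lesssim h^2/(1+h^2\omega_i^2)$ for $|\omega_i|\le\pi/\delta$, the same bound holds. ∎
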